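# The error of the Laplace approximation for partially observed small-noise diffusions as the number of observations grows

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare Markussen's Laplace approximation with the true density of $J$ discrete, linear, partial observations of a diffusion on a fixed time interval. The noise has size $\epsilon$, the coefficients and all their derivatives are bounded, and the diffusion matrix is uniformly elliptic. The data are assumed to have a uniformly non-degenerate MAP path of bounded size, which we show holds with high probability in the regimes considered. For a constant diffusion matrix, the error in the log density is $O(\epsilon^2)$, uniformly in the number of observations, their times and the observation matrices. For a general diffusion matrix and small $\epsilon^2J$, the error is $O(\epsilon^2J^2)$. For a fixed observation matrix and a fine grid we determine it up to $O(\epsilon^2J)$. For every non-constant diffusion matrix in dimension at least two, the order $\epsilon^2J^2$ is attained on typical data, for a suitable initial point and observed direction.

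*Key words:* Stochastic differential equation, discrete partial observation, Laplace approximation, small noise, high frequency data, path integral, rough path

*2020 MSC:* 60H10, 41A60, 60L20, 62M05

## 1 Introduction

Diffusion models are often fitted to data that record only part of the state, at finitely many times. Consider the $q$-dimensional process driven by a $d$-dimensional Brownian motion $B$ through
$$
dX(t)=b(X(t))\,dt+\epsilon\,\sigma(X(t))\circ dB(t),\qquad X(0)=x_0, \tag{1}
$$
with $0<\epsilon\le1$ and diffusion matrix $a=\sigma\sigma^\top$. We observe
$$
Y=\{P_jX(t_j)\}_{j=1,\dots,J}\in\mathbb R^M, \tag{2}
$$
where $0=t_0<t_1<\dots<t_J=T$ and the matrices $P_j$ have full row rank. We call the times and matrices a *design*. The density $p_\epsilon(y)$ of $Y$ is the likelihood of the model, and it is rarely explicit.

Markussen [15, Theorem 6] computed the limit of the Laplace approximations obtained from polygonal Brownian paths. For eq. (1) his formula reads
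$$
\hat p_\epsilon(y)=\frac{\exp\big(-\epsilon^{-2}I(\hat X)-\frac12\operatorname{tr}\log(\mathbb I+QAQ)\big)}{(2\pi\epsilon^2)^{M/2}\sqrt{\det GG^\top}}. \tag{3}
$$
Here $\hat X$ is the maximum a posteriori (MAP) path, $I$ is the energy, and $G,Q,A$ are recalled in Section 4. That theorem does not compare $\hat p_\epsilon$ with $p_\epsilon$.

For a fixed design, the comparison belongs to the classical small-noise theory of Azencott [1], Watanabe [22] and Ben Arous [2]. See Kusuoka & Osajima [14] for the leading coefficient, Deuschel et al. [7] for marginal densities, and Inahama & Kawabi [10] for a rough path approach. These expansions give a relative error $O(\epsilon^2)$ with no control of its dependence on the design. Thygesen [20] rederives the approximation for one transition and studies its error numerically. Thygesen & Kristensen [21] apply discretized versions to partial observations.

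For Laplace integrals in growing dimension $n$ with large parameter $\lambda$, see Shun & McCullagh [19] and Ogden [17]. Katsevich & Katsevich [13] expand the logarithm of such integrals with remainder of order $n^{k+1}/\lambda^k$, up to logarithms, for each $k\geq1$. Their theory requires $n\ll\lambda$, which here corresponds to $J\ll\epsilon^{-2}$.

In this paper we determine how the error depends on the design. We keep $T$ fixed and assume smooth, bounded, uniformly elliptic coefficients. We also assume that the MAP path is uniformly non-degenerate and of bounded size, in the sense of Section 2. If $a$ is constant, Theorem 5 gives
$$
|\log p_\epsilon(y)-\log\hat p_\epsilon(y)|\le C\epsilon^2
$$
for small $\epsilon$, with one constant for all designs. There is no restriction on $J$, on the spacing of the times, or on the variation of $P_j$ with $j$, and the drift need not be a gradient.

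For general $a$ and small $\epsilon^2J$, Theorem 4 bounds the error by $C\epsilon^2J^2$, which is the order suggested by [13]. If moreover $P_j=P$ and the grid is fine, it gives
$$
\log p_\epsilon(y)-\log\hat p_\epsilon(y)=\Gamma_\epsilon(y)+O(\epsilon^2J),
$$
where, with $U=\frac12\log\det(PaP^\top)$ and the supremum taken over paths that fit the data,
$$
\Gamma_\epsilon(y)=\sup_f\Big\{-\frac{I(f)-I(\hat X)}{\epsilon^2}-\sum_{j=1}^J\big[U(f(t_j))-U(\hat X(t_j))\big]\Big\}. \tag{4}
$$
Theorem 6 shows that if $q\ge2$ and $a$ is not constant, then for suitable $x_0$ and $P$ the error on typical equidistant data has exact order $\epsilon^2J^2$ when $J$ is large and $\epsilon^2J$ is small. In these cases eq. (3) breaks down at $J\asymp\epsilon^{-1}$, whereas $\hat p_\epsilon e^{\Gamma_\epsilon}$ stays accurate for all $J=o(\epsilon^{-2})$.

Section 2 states the conditions and the results we quote. Section 3 reduces the density to a finite dimensional integral. Section 4 identifies the prefactor in eq. (3) and proves a trace inequality valid for all designs, which is the source of the uniformity in Theorem 5. Section 5 proves the main theorems and verifies the conditions on the data. Section 6 contains a discussion and an example.

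## 2 Function spaces and regularity conditions

Let $\mathcal H$ denote the absolutely continuous vector valued paths on $[0,T]$ with $\|f\|^2=\int_0^T|\dot f|^2dt<\infty$, and let $\langle\cdot,\cdot\rangle$ be the corresponding bilinear form. We write $|f|_\infty$ for the supremum norm and $f_{st}=f(t)-f(s)$. For $1/3<\alpha\le1/2$ the rough path norm of $f\in\mathcal H$ is
$$
\rho_\alpha(f)=\sup_{s<t}\frac{|f_{st}|}{(t-s)^\alpha}+\Big(\sup_{s<t}\frac{|\int_s^tf_{su}\otimes df(u)|}{(t-s)^{2\alpha}}\Big)^{1/2},\qquad \rho=\rho_{2/5}.
$$
The Cauchy–Schwarz inequality and integration by parts give
$$
\rho_\alpha(f+\varphi)\le C(\rho_\alpha(f)+\|\varphi\|). \tag{5}
$$

Given a design, let $\mathcal H_y$ consist of the $f\in\mathcal H$ with $f(0)=x_0$ and $P_jf(t_j)=y_j$ for all $j$. Let $\mathcal H_\circ$ be the parallel linear space. The energy is
$$
I(f)=\frac12\int_0^T(\dot f-b(f))^\top a(f)^{-1}(\dot f-b(f))\,dt .
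$$
We use the following conditions. The first two are assumed throughout.

- **(A1)** The functions $b$ and $\sigma$ are smooth and bounded, with bounded derivatives of every order.
- **(A2)** There is $a_0>0$ such that $a(x)\ge a_0\mathbb I$ for all $x$.
- **(A3)** There is $\hat X\in\mathcal H_y$ such that $I(f)\ge I(\hat X)+\kappa\|f-\hat X\|^2$ for all $f\in\mathcal H_y$.

Here $0<\kappa<1/2$. Condition (A3) quantifies uniqueness and non-degeneracy of the MAP path. Let $\mathcal Y(K,\kappa)$ be the set of data satisfying (A3) with $\|\hat X\|\le K$. Let $\mathcal Y^*(K,\kappa)$ be defined in the same way with $\rho(\hat X)\le K$. The second class allows arbitrarily large energy, as is needed when $J\gg\epsilon^{-2}$.

Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend only on $T,q,d,K,\kappa$ and the bounds in (A1) and (A2). They never depend on $\epsilon$ or the design. An invertible change of the coordinates of $y_j$ multiplies $p_\epsilon$ and $\hat p_\epsilon$ by the same factor, so we may assume that each $P_j$ has orthonormal rows.

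We quote three results. Theorem 1 follows from [9, Theorems 4.4 and 3.1]. The two parts of Theorem 2 are from [4] and [3, Proposition 3.1]. Theorem 3 is the classical bound [8, Chapter 1] for $t\le1$, extended by the Chapman–Kolmogorov equation.

**Theorem 1.** *(i) If $f\in\mathcal H$, $\rho_\alpha(f)\le K$ and $F\in\mathcal C_b^2$, then $\sup_t|\int_0^tF(f)\,df|\le C_\alpha\|F\|_{\mathcal C^2_b}\,\rho_\alpha(f)$.*

*(ii) Let $f$ be a random element of $\mathcal H$ and let $\alpha<\alpha'\le1/2$. Suppose that for every $k$ the $L^k$ norms of $f_{st}$ and $\int_s^tf_{su}\otimes df(u)$ are at most $C_k(t-s)^{\alpha'}$ and $C_k(t-s)^{2\alpha'}$, respectively. Then each moment of $\rho_\alpha(f)$ is bounded in terms of $\alpha,\alpha',T$ and the $C_k$.*

**Theorem 2.** *(i) The distance from a standard Gaussian vector to a closed set of probability at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.*

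*(ii) Let $\mu$ be a probability on a convex domain in a Euclidean space, such that minus its log density has Hessian at least $\kappa'\mathbb I$, where $\kappa'>0$. Then every probability $\gamma$ with smooth positive density relative to $\mu$ satisfies*
$$\int\log\frac{d\gamma}{d\mu}\,d\gamma\le\frac1{2\kappa'}\int\Big|\nabla\log\frac{d\gamma}{d\mu}\Big|^2d\gamma .$$

**Theorem 3.** *A uniformly elliptic Itô diffusion with bounded Lipschitz coefficients has a continuous transition density bounded by $Ce^{Ct}t^{-q/2}e^{-c|z'-z|^2/t}$. The constants depend only on the dimensions and the bounds on the coefficients.*

We use Theorem 1(i) in the following form. If $F\in\mathcal C^3_b$, $z\in\mathcal H$ and $\rho_\alpha(f)\le K$, then
$$
\sup_t\Big|\int_0^tF(z,f)\,df\Big|\le C\|F\|_{\mathcal C_b^3}\,\rho_\alpha(f)(1+\|z\|). \tag{6}
$$
Indeed, with $F^*(t,x)=\int_0^tF(x,f)\,df$ the integral equals $F^*(t,z(t))-\int_0^t\nabla_xF^*(s,z(s))\,\dot z(s)\,ds$. Theorem 1(i) applies to both $F^*$ and $\nabla_xF^*$.

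## 3 Short-time densities and MAP paths

Let $g_\Delta(x,x')$ be the transition density of eq. (1). Its generator is $\mathcal L=b\cdot\nabla+\frac{\epsilon^2}2\sum_iV_i^2$ with $V_i=\sigma_i\cdot\nabla$. The Itô drift is $b+\epsilon^2\beta$ with $\beta=\frac12\sum_i(\nabla\sigma_i)\sigma_i$. Applying Theorem 3 to $\epsilon^{-2}X(\epsilon^2t)$ gives
$$
g_\Delta(x,x')\le C(\epsilon^2\Delta)^{-q/2}\exp\Big(\frac{C\Delta}{\epsilon^2}-\frac{c|x'-x|^2}{\epsilon^2\Delta}\Big). \tag{7}
$$
The next lemma is the classical ray expansion, cf. Molchanov [16]. We include a proof because we need uniformity in both $\Delta$ and $\epsilon$.

**Lemma 1.** *There are $r_0>0$ and smooth functions $h(\Delta,x,v)$ and $m(\Delta,x,v)$, defined for $0\le\Delta\le r_0$, $x\in\mathbb R^q$ and $|v|\le r_0$, and bounded with all their derivatives, with the following properties.*

*(a) For $\Delta>0$, the least energy of a path from $x$ to $x+v$ in time $\Delta$ is $h/\Delta$, and it is attained by a unique path.*

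*(b) We have $h=\frac12(v-\Delta b(x))^\top a(x)^{-1}(v-\Delta b(x))+O((\Delta+|v|)^3)$ and $m(0,x,0)=-\frac12\log\det a(x)$.*

*(c) For $\Delta>0$, $g_\Delta(x,x+v)=(2\pi\epsilon^2\Delta)^{-q/2}\exp\big(-h/(\epsilon^2\Delta)+m+O(\epsilon^2\Delta)\big)$.*

**Proof.** After rescaling time to $[0,1]$, the extremals follow the Hamiltonian $\frac12\nu^\top a(x)\nu+\Delta\,b(x)\cdot\nu$. The displacement at time one is $a(x)\nu(0)+\Delta b(x)+O((\Delta+|\nu(0)|)^2)$. By the inverse function theorem, for $\Delta,|v|\le r$ there is a unique small initial momentum giving displacement $v$. It is smooth with bounded derivatives. Put $h=\frac12\int_0^1\nu^\top a\nu$. This gives the first part of (b).

Fix $x'$ and let $\psi(\tau,x)=h(\tau,x,x'-x)/\tau$. The method of characteristics shows that
$$
\partial_\tau\psi=b\cdot\nabla\psi-\tfrac12|\sigma^\top\nabla\psi|^2, \tag{8}
$$
and that the extremals solve $\dot x=b-a\nabla\psi$, where $\tau$ is the remaining time. By eq. (8), a path ending at $x'$ and staying within distance $r$ of it has energy
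$$\psi(\Delta,x)+\frac12\int(\dot x-b+a\nabla\psi)^\top a^{-1}(\dot x-b+a\nabla\psi)\,dt.$$
A path leaving this ball has energy at least $cr^2/\Delta-C\Delta$. This proves (a) for $r_0\ll r$.

The function $\omega=\tau\sum_iV_i^2\psi-q$ is smooth up to $\tau=0$ and vanishes at $(\tau,x)=(0,x')$. Let $x_\theta$ be the point of the extremal with remaining time $\theta\Delta$, and define
$$
m(\Delta,x,x'-x)=-\tfrac12\log\det a(x')-\int_0^1\frac{\omega(\theta\Delta,x_\theta)}{2\theta}\,d\theta .
$$
The integrand is smooth, since $(\theta\Delta,x'-x_\theta)$ vanishes at $\theta=0$. Thus $m$ is smooth after decreasing $r$, and (b) holds. Along extremals, $\alpha(\tau,x)=(2\pi\tau)^{-q/2}e^m$ satisfies
$$
\frac d{dt}\log\alpha=\frac12\sum_iV_i^2\psi . \tag{9}
$$
By eqs. (8) and (9), the function $k=\epsilon^{-q}\alpha e^{-\psi/\epsilon^2}$ satisfies
$$(\mathcal L-\partial_\tau)k=\tfrac{\epsilon^2}2\,k\,e^{-m}\sum_iV_i^2e^m=O(\epsilon^2)\,k.$$
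Hence $k^\pm=ke^{\pm C\epsilon^2\tau}$ are a supersolution and a subsolution for large $C$.

Let $\chi\geq0$ be a smooth cutoff, equal to one within distance $r/2$ of $x'$ and to zero beyond distance $r$. By (b), $\chi k^\pm(\tau,\cdot)$ is an approximate identity at $x'$ as $\tau\to0$. Apply Itô's formula to $(\chi k^\pm)(\Delta-t,X(t))$. For $r_0\ll r$, the terms containing derivatives of $\chi$ contribute at most
$$
C\int_0^\Delta\tau^{-1}(\epsilon^2\tau)^{-q/2}e^{-cr^2/(\epsilon^2\tau)}d\tau\le Ce^{-cr^2/(2\epsilon^2\Delta)} .
$$
Up to this error, $k^-(\Delta,x)\le g_\Delta(x,x')\le k^+(\Delta,x)$. Since $k(\Delta,x)\ge c\,e^{-Cr_0^2/(\epsilon^2\Delta)}$, statement (c) follows for small $r_0$. $\square$

We take $r_0$ so small that $\partial_v^2h$ is positive definite.

### 3.1 The discretized energy

Let $y\in\mathcal Y(K,\kappa)$. Insert at most $T/\Delta_*$ unobserved times to obtain a grid of mesh at most $\Delta_*$, where the constant $\Delta_*$ is chosen below. Relabel the grid as $t_1<\dots<t_n$, with steps $\Delta_j$. Then $J\le n\le CJ$.

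We identify $x=(x_1,\dots,x_n)$ with its polygonal interpolation from $x_0$, and write $v_j=x_j-x_{j-1}$. Let $\mathcal A$ be the affine space of the $x$ that fit the data, and let $\mathcal V\subset\mathcal H_\circ$ be the parallel linear space. Let $\hat x$ be the grid values of $\hat X$. The continuous version of the density is
$$
p_\epsilon(y)=\int_{\mathcal A}\prod_{j=1}^ng_{\Delta_j}(x_{j-1},x_j)\,dx .
$$
Lebesgue measure and determinants on $\mathcal V$ refer to the Euclidean structure of $\mathbb R^{qn}$. Norms and gradients refer to $\|\cdot\|$.

Put $c_\epsilon=\prod_j(2\pi\epsilon^2\Delta_j)^{-q/2}$. By eq. (7) there is a constant $K_1\ge1$, independent of the mesh, such that
$$
\prod_jg_{\Delta_j}(x_{j-1},x_j)\le C^nc_\epsilon\exp\big(-\epsilon^{-2}(I(\hat X)+c\|x-\hat x\|^2)\big) \tag{10}
$$
for $\|x-\hat x\|\ge K_1$. Choose $\Delta_*\le r_0$ with $(K+K_1)\sqrt{\Delta_*}\le r_0/2$. For $\|x-\hat x\|\le K_1$ we may then define
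$$
S(x)=\sum_j\frac{h(\Delta_j,x_{j-1},v_j)}{\Delta_j},\qquad \ell(x)=\sum_jm(\Delta_j,x_{j-1},v_j).
$$
By Lemma 1, $S(x)$ is the least energy of a path through $x$. Interpolation does not increase $\|\cdot\|$, so
$$
S(\hat x)=I(\hat X),\qquad S(x)\ge S(\hat x)+\kappa\|x-\hat x\|^2,\qquad \prod_jg_{\Delta_j}=c_\epsilon e^{-S/\epsilon^2+\ell+O(\epsilon^2)}. \tag{11}
$$
In particular, eq. (10) holds on all of $\mathcal A$, and $\hat X$ is the extremal of Lemma 1 on each grid interval.

**Lemma 2.** *Let $\|x-\hat x\|\le1$ and $2\le k\le4$. The derivative $S^{(k)}(x)$ is a sum of boundedly many $k$-linear forms. Each is bounded by $C$ times the norm $\|\cdot\|$ in two of its arguments and the norm $|\cdot|_\infty$ in the others. Moreover, $|\ell^{(k)}(x)[\varphi_1,\dots,\varphi_k]|\le Cn\prod_i|\varphi_i|_\infty$ for $0\le k\le2$.*

**Proof.** Put $e_j=\Delta_j+|v_j|$ and $\delta\varphi_j=\varphi_j-\varphi_{j-1}$, so that $\sum_je_j^2/\Delta_j\le C$. Differentiation along $\varphi$ acts on the $j$th term as $\varphi_{j-1}\cdot\partial_x+\delta\varphi_j\cdot\partial_v$. By Lemma 1(b), a derivative of $h$ containing zero, one, or at least two $v$-derivatives is $O(e_j^2)$, $O(e_j)$, or $O(1)$, respectively. The bound for $S$ follows from the Cauchy–Schwarz inequality and $|\varphi|_\infty\le\sqrt T\|\varphi\|$. The bound for $\ell$ is immediate. $\square$

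By eq. (11) and Lemma 2, there is a constant $0<r\le1$ such that $\kappa\le S''\le C$ on $\mathcal V$ throughout the ball $\mathcal O=\{x\in\mathcal A:\|x-\hat x\|\le r\}$. On $\mathcal O$ define
$$
L=\ell-\tfrac12\log\det S''|_{\mathcal V},\qquad F_\epsilon=c_\epsilon(2\pi\epsilon^2)^{\dim\mathcal V/2}\,e^{-S/\epsilon^2+L}.
$$
Lemma 2 also gives $\|L'\|\le Cn$.

## 4 Structure of the curvature operator

For $u\in L^2([0,T];\mathbb R^d)$, let $\Upsilon(u)$ be the observation (2) of the solution to $\dot x=b(x)+\sigma(x)u$, $x(0)=x_0$. Put $\nu=a^{-1}(\partial_t\hat X-b)$ and $\hat u=\sigma^\top\nu$, with coefficients evaluated along $\hat X$. Then $\hat u$ has least norm among the controls with $\Upsilon(u)=y$.

The derivative $G=\Upsilon'(\hat u)$ is surjective by (A2), so $\hat u=G^\top\lambda$ for a multiplier $\lambda$. In eq. (3), $Q$ is the projection on $\ker G$, and $A=-\lambda\cdot\Upsilon''(\hat u)$ is the non-degenerate part of the curvature operator.

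Along $\hat X$, define
$$D=\nabla_x(b+\sigma\hat u),\qquad R=\nabla_x^2\big(\nu\cdot(b+\sigma\hat u)\big),\qquad (E\zeta)_i=\nu\cdot(\nabla\sigma_i)\zeta,$$
where $\nu$ and $\hat u$ are held fixed in the differentiation. If $\dot\zeta=D\zeta+\sigma u$ and $\zeta(0)=0$, differentiating the control equation twice gives
$$
Gu=\{P_j\zeta(t_j)\}_j,\qquad-\langle u,Au\rangle_{L^2}=\int_0^T(\zeta\cdot R\zeta+2u\cdot E\zeta)\,dt . \tag{12}
$$

Thus $A$ has a bounded kernel, and the matrix trace of this kernel has the same limit from both sides of the diagonal. The operator need not be of trace class, cf. Schorlepp & Grafke [18]. We read its trace as the integral over the diagonal, which is the limit of the traces of the piecewise constant compressions used in [15]. With $\det_2$ the Carleman–Fredholm determinant, the term in eq. (3) therefore means
$$
\operatorname{tr}\log(\mathbb I+QAQ)=\log\det{}_2(\mathbb I+QAQ)+\int_0^T\operatorname{tr}A(t,t)\,dt-\operatorname{tr}((\mathbb I-Q)A).
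$$

The next result is a Van Vleck formula for partial observations. The use of Itô's formula with the Hamilton–Jacobi function follows Thygesen [20].

**Proposition 1.** *If $y\in\mathcal Y(K,\kappa)$, then $\mathbb I+QAQ$ is positive definite and $\hat p_\epsilon(y)=F_\epsilon(\hat x)$.*

**Proof.** Both sides equal $\epsilon^{-M}e^{-I(\hat X)/\epsilon^2}$ times a factor free of $\epsilon$, so it suffices to compare these factors. Let $d\xi=D\xi\,dt+\sigma\,dB$ with $\xi(0)=0$, and put
$$
\mathcal Q(t)=\int_0^tE\xi\cdot dB+\frac12\int_0^t\big(\xi\cdot R\xi+\operatorname{tr}E\sigma\big)\,ds .
$$
We compute the density of $G\dot B$ under the measure $e^{\mathcal Q(T)}d\mathbb P$ in two ways.

Fix a grid interval, and put $\tau=t_j-t$ and $x'=\hat x_j$ in the proof of Lemma 1. Then $\nu(t)=-\nabla\psi(\tau,\hat X(t))$. Let $w(t,\zeta,\zeta')$ be the quadratic term in the Taylor expansion of $h(\tau,x,x'-x)/\tau$ in $(x,x')$ at $(\hat X(t),\hat x_j)$.

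Insert $x=\hat X(t)+\zeta$ and $x'=\hat x_j+\zeta'$ in eq. (8) and collect the terms of order two. The third derivatives of $\psi$ cancel because $\partial_t\hat X=b-a\nabla\psi$. Together with eq. (9) this yields
$$
\partial_tw+D\zeta\cdot\nabla w-\tfrac12\zeta\cdot R\zeta=\tfrac12|\sigma^\top\nabla w-E\zeta|^2,\qquad
\frac d{dt}\log\alpha=\tfrac12\operatorname{tr}(a\nabla^2w)-\tfrac12\operatorname{tr}E\sigma ,
$$
where $\nabla$ acts on $\zeta$. Hence $k(t,\zeta,\zeta')=\alpha(\tau,\hat X(t))\,e^{-w}$ solves the backward equation which makes $e^{\mathcal Q(t)}k(t,\xi(t),\zeta')$ a local martingale.

For $f(\zeta')=e^{-|\zeta'-\zeta_0|^2}$, the Gaussian integral $k_f(t,\zeta)=\int k(t,\zeta,\zeta')f(\zeta')\,d\zeta'$ solves the same equation. Its logarithm is a quadratic polynomial in $\zeta$, which by Lemma 1(b) converges to $\log f$ as $t\uparrow t_j$. Therefore $e^{\mathcal Q}k_f(t,\xi)$ is a stochastic exponential whose integrand is affine in $\xi$ with bounded coefficients. It is a martingale by [11, Corollary 3.5.14].

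Varying $\zeta_0$ identifies $k(t_{j-1},\cdot,\cdot)$ as the transition kernel of $\xi$ weighted by $e^{\mathcal Q(t_j)-\mathcal Q(t_{j-1})}$. By the Markov property, the grid values of $\xi$ have weighted density
$$c_1\exp\big(\ell(\hat x)-\tfrac12S''(\hat x)[\zeta,\zeta]\big),$$
where $c_1$ is $c_\epsilon$ at $\epsilon=1$. Since $S''>0$ on $\mathcal V$, the weighted density of $G\dot B$ is finite and continuous. Its value at zero is $F_1(\hat x)e^{I(\hat X)}$.

On the other hand, eq. (12) gives $-2\mathcal Q(T)=I_2(A)+\int_0^T\operatorname{tr}A(t,t)\,dt$, where $I_2$ is the double Wiener–Itô integral. Condition on $G\dot B=z$ and diagonalize $QAQ$. Finiteness for almost every $z$ forces $\mathbb I+QAQ>0$. The conditional expectation of $e^{\mathcal Q(T)}$ is then continuous in $z$, and at $z=0$ it equals $\exp(-\frac12\operatorname{tr}\log(\mathbb I+QAQ))$. Multiplying by the Gaussian density $(2\pi)^{-M/2}\det(GG^\top)^{-1/2}$ gives $\hat p_1(y)e^{I(\hat X)}$. $\square$

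For a fixed observation matrix, the part of $L'$ that grows with $J$ is explicit.

**Lemma 3.** *Suppose that $P_j=P$ for all $j$ and that the design has mesh at most $\Delta_*$, so that no times are inserted. Then the derivative of $L(x)+\sum_jU(x_j)$ has norm at most $C$ on $\mathcal O$.*

**Proof.** The coordinates $\delta\zeta_j/\sqrt{\Delta_j}$ identify $\mathcal V$ isometrically with $(\ker P)^J$. In these coordinates write $S''=\Lambda+\Xi$ with $\Xi=\Xi_1+\Xi_2$, as follows.

- The matrix $\Lambda$ is block diagonal, with blocks given by the forms $a(x_{j-1})^{-1}|_{\ker P}$.
- The matrix $\Xi_1$ collects the terms $\partial_v^2h-a^{-1}$ and $\partial_x^2h$. Its trace norm is at most $C\sum_j(e_j+e_j^2/\Delta_j)\le C$.
- The matrix $\Xi_2$ collects the terms $\partial_x\partial_vh$. Its diagonal blocks vanish, and its $(i,j)$ block is $O(e_j\sqrt{\Delta_i/\Delta_j})$ for $i<j$. Hence its Hilbert–Schmidt norm is at most $C$.

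Let a dot denote differentiation along $\varphi\in\mathcal V$ with $\|\varphi\|\le1$. The same statements hold for $\dot\Xi_1$ and $\dot\Xi_2$, with $e_j$ replaced by $e_j+|\delta\varphi_j|$. The operator norms of $\dot\Lambda$, $\Lambda^{-1}$ and $(S'')^{-1}$ are bounded. Use the identity
$$
(S'')^{-1}=\Lambda^{-1}-\Lambda^{-1}\Xi\Lambda^{-1}+\Lambda^{-1}\Xi(S'')^{-1}\Xi\Lambda^{-1}.
$$
The trace of $\Xi_2$ or $\dot\Xi_2$ against a block diagonal matrix is zero. It follows that
$$\operatorname{tr}\big((S'')^{-1}(\dot\Lambda+\dot\Xi)\big)=\operatorname{tr}(\Lambda^{-1}\dot\Lambda)+O(1).$$
Lemma 1(b) also gives $\dot\ell=-\frac12\sum_j\nabla\log\det a(x_{j-1})\cdot\varphi_{j-1}+O(1)$.

The Schur complement identity $\det(a^{-1}|_{\ker P})=\det(PaP^\top)/\det a$ now yields $\dot L=-\sum_j\nabla U(x_{j-1})\cdot\varphi_{j-1}+O(1)$. Shifting the index changes this by $O(1)$. $\square$

### 4.1 A trace inequality for arbitrary designs

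Let $\Pi$ be the orthogonal projection of $L^2([0,T];\mathbb R^q)$ on the span of the functions $1_{[0,t_j]}P_j^\top w$. Its null space consists of the derivatives of the elements of $\mathcal H_\circ$. For a $q$-dimensional Brownian motion $W$, let $\Pi W$ be the path starting at zero with derivative $\Pi\dot W$. Then $W-\Pi W$ has the law of $W$ conditioned on $P_jW(t_j)=0$ for all $j$.

When the $P_j$ vary, this conditioning can create a mean Lévy area. The area kernel is not of trace class, so the bound $\|\Pi\|\le1$ alone does not control that mean.

**Proposition 2.** *For every design, all $s<t$ and all indices $i,l$, the kernel of $\Pi$ satisfies*
$$
\Big|\iint_{s<u<v<t}\Pi_{il}(u,v)\,du\,dv\Big|\le\frac{\pi q}2(t-s).
$$

**Proof.** The range $\mathcal S$ of $\Pi$ consists of the step functions whose only jumps are at the times $t_j$ and lie in the range of $P_j^\top$. Here functions are extended by zero beyond $T$.

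Fix a time $\tau\in(s,t)$ different from the $t_j$. The subspace $\mathcal S_\tau=\{f\in\mathcal S:f(\tau)=0\}$ has codimension at most $q$ in $\mathcal S$, and it is invariant under multiplication by $1_{[0,\tau)}$. The projection on $\mathcal S_\tau$ therefore commutes with this multiplication, so its kernel vanishes for $u<\tau<v$. Consequently
$$
\Pi(u,v)=\sum_kf_k(u)f_k(v)^\top\qquad\text{for }u<\tau<v,
$$
where the at most $q$ functions $f_k$ form an orthonormal basis of $\mathcal S\ominus\mathcal S_\tau$.

Hilbert's inequality states that $\int_0^\infty\!\int_0^\infty|f(x)g(x')|(x+x')^{-1}dx\,dx'\le\pi\|f\|_{L^2}\|g\|_{L^2}$. Hence
$$
\iint_{u<\tau<v}\frac{|\Pi_{il}(u,v)|}{v-u}\,du\,dv\le\pi\sum_k\|f_k1_{[0,\tau)}\|_{L^2}\|f_k1_{(\tau,T]}\|_{L^2}\le\frac{\pi q}2 .
$$
Finally, $\int_s^t1_{\{u<\tau<v\}}(v-u)^{-1}d\tau=1$ for $s<u<v<t$. Integrating over $\tau$ proves the claim. $\square$

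**Lemma 4.** *Let $\Pi_1,\Pi_2$ be projections belonging to designs, or zero, with the range of $\Pi_1$ contained in that of $\Pi_2$. Put $\xi=\Pi_2W-\Pi_1W$, and let $f\in\mathcal H$ be deterministic with $\rho(f)\le K$. Then each moment of $\rho(\xi)$, and of $\rho_{3/8}$ of the joint path $(f,\xi)$, is bounded independently of the designs.*

**Proof.** The components of $\xi_{st}$ are centered Gaussian with variance at most $t-s$.

The integral $\int_s^t\xi^i_{su}\,d\xi^l(u)$ is a Gaussian quadratic form. Compression by the projection $\Pi_2-\Pi_1$ does not increase Hilbert–Schmidt norms, so its variance is at most $(t-s)^2$. By Proposition 2, its mean has modulus at most $\pi q(t-s)$.

The integral $\int_s^tf^i_{su}\,d\xi^l(u)$ is centered Gaussian with variance at most $K^2(t-s)^{9/5}$. The other cross integral is obtained by integration by parts.

All moments of Gaussian polynomials of degree at most two are controlled by the second moment. Theorem 1(ii) therefore applies to $\xi$ with $\alpha'=1/2$ and to $(f,\xi)$ with $\alpha'=2/5$. $\square$

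## 5 Path integrals

### 5.1 General diffusion matrices

We center the Gaussian approximation at the maximizer of $F_\epsilon$ instead of at $\hat x$. The remaining error is estimated by the logarithmic Sobolev inequality, a device used for Laplace approximations by Dehaene [5] and Kasprzak et al. [12].

**Theorem 4.** *Assume (A1) and (A2), and fix $K,\kappa$. There are $c_0,\Delta_*,C>0$ such that for every design with $\epsilon^2J\le c_0$ and every $y\in\mathcal Y(K,\kappa)$,*
$$
-C\epsilon^2J\le\log p_\epsilon(y)-\log\hat p_\epsilon(y)\le C\epsilon^2J^2 . \tag{13}
$$
*If in addition $P_j=P$ for all $j$ and $\max_j(t_j-t_{j-1})\le\Delta_*$, then*
$$
\big|\log p_\epsilon(y)-\log\hat p_\epsilon(y)-\Gamma_\epsilon(y)\big|\le C\epsilon^2J, \tag{14}
$$
*where $\Gamma_\epsilon$ is defined by eq. (4) with the supremum over $\mathcal H_y$.*

**Proof.** Let $\tilde x$ maximize $F_\epsilon$ on $\mathcal O$. By eq. (11),
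$$\log F_\epsilon(x)-\log F_\epsilon(\hat x)\le-\kappa\epsilon^{-2}\|x-\hat x\|^2+Cn\|x-\hat x\|.$$
For small $c_0$ it follows that
$$
\|\tilde x-\hat x\|\le C\epsilon^2n\le r/4,\qquad 0\le\log F_\epsilon(\tilde x)-\log F_\epsilon(\hat x)\le C\epsilon^2n^2 . \tag{15}
$$
We show that
$$
\log p_\epsilon(y)=\log F_\epsilon(\tilde x)+O(\epsilon^2n). \tag{16}
$$
Together with eq. (15) and Proposition 1, this proves eq. (13).

Let $\Omega=\{\xi\in\mathcal V:\|\xi\|<r/(2\epsilon)\}$. Outside $\tilde x+\epsilon\Omega$ we have $\|x-\hat x\|\ge r/4$. By eq. (10) and the bounds $S''\le C$ and $|\ell|\le Cn$, this region contributes at most $C^ne^{-c/\epsilon^2}F_\epsilon(\hat x)$ to $p_\epsilon(y)$. For small $c_0$ this is $O(\epsilon^2)F_\epsilon(\tilde x)$.

Let $\xi$ be centered Gaussian on $\mathcal V$ with precision $S''(\tilde x)$. By eq. (11), the region $\tilde x+\epsilon\Omega$ contributes $e^{O(\epsilon^2)}F_\epsilon(\tilde x)\,\mathbb E[e^{Z};\Omega]$, where
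$$
Z=-\frac{S(\tilde x+\epsilon\xi)-S(\tilde x)}{\epsilon^2}+\frac12S''(\tilde x)[\xi,\xi]+\ell(\tilde x+\epsilon\xi)-\ell(\tilde x).
$$
The covariance of $\xi$ is dominated by that of the polygonal interpolation of $\kappa^{-1/2}W$. Adding an independent Gaussian vector and using Jensen's inequality gives
$$
\mathbb E|\xi|_\infty^k\le C_k,\qquad \mathbb E\|\xi\|^k\le C_kn^{k/2}. \tag{17}
$$
In particular, $\mathbb P(\xi\notin\Omega)\le C\epsilon^2n\le1/2$.

Let $\gamma$ be the law of $\xi$ conditioned on $\Omega$, and let $\mu$ be the probability proportional to $e^Z\gamma$. Minus the log density of $\mu$ has Hessian $S''-\epsilon^2\ell''\ge\kappa/2$. Theorem 2(ii) gives
$$
0\le\log\int e^Zd\gamma-\int Z\,d\gamma\le\kappa^{-1}\int\|\nabla Z\|^2d\gamma . \tag{18}
$$
By Lemma 2, $Z$ is an odd polynomial plus $O(\epsilon^2|\xi|_\infty^2(\|\xi\|^2+n))$. Symmetry and eq. (17) therefore give $\int Z\,d\gamma=O(\epsilon^2n)$.

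Since $\tilde x$ is an interior maximizer, $\epsilon^{-2}S'=L'=\ell'-\frac12\mathbb E\,S'''[\xi,\xi,\cdot]$ at $\tilde x$. Taylor's formula and Lemma 2 now yield
$$
\nabla Z=-\frac\epsilon2\Big(S'''(\tilde x)[\xi,\xi,\cdot]-\mathbb E\,S'''(\tilde x)[\xi,\xi,\cdot]\Big)+O\big(\epsilon^2|\xi|_\infty(\|\xi\|^2+n)\big).
$$
By the formula for the variance of a Gaussian quadratic form, the expression in large parentheses has mean square norm at most $C\|S'''\|_{\rm HS}^2$.

To bound this norm, let $\mathcal T$ be one of the trilinear forms in Lemma 2, with the supremum norm in its first argument. For a standard Gaussian $\zeta$ in $\mathcal V$,
$$
\|\mathcal T\|_{\rm HS}^2=\mathbb E\|\mathcal T[\zeta,\cdot,\cdot]\|_{\rm HS}^2\le Cqn\,\mathbb E|\zeta|_\infty^2\le Cn .
$$
Hence the right side of eq. (18) is $O(\epsilon^2n+\epsilon^4n^2)=O(\epsilon^2n)$. This proves eq. (16).

Now let $P_j=P$, with mesh at most $\Delta_*$. Since $\nabla U$ is bounded, (A3) shows that the supremum in eq. (4) may be restricted to paths whose grid values satisfy $\|x-\hat x\|\le C\epsilon^2J$. For these, minimizing over the paths through $x$ replaces $I(f)$ by $S(x)$. By eq. (15), the maximum of $F_\epsilon$ may be restricted to the same ball. On this ball Lemma 3 gives
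$$L(x)-L(\hat x)=-\sum_j[U(x_j)-U(\hat x_j)]+O(\epsilon^2J).$$
Thus $\log F_\epsilon(\tilde x)-\log F_\epsilon(\hat x)=\Gamma_\epsilon(y)+O(\epsilon^2J)$, and eq. (14) follows from eq. (16). $\square$

### 5.2 Constant diffusion matrices

For $J\gg\epsilon^{-2}$ the integral need not concentrate in a small ball of $\mathcal H$. We therefore localize in the rough path norm, as in [10]. Uniform tail bounds come from Gaussian isoperimetry, as in the generalized Fernique theorem [9, Chapter 11].

**Theorem 5.** *Assume (A1) and (A2), suppose that $a$ is constant, and fix $K,\kappa$. There are $\epsilon_0,C>0$ such that for every $\epsilon\le\epsilon_0$, every design and every $y\in\mathcal Y^*(K,\kappa)$,*
$$
|\log p_\epsilon(y)-\log\hat p_\epsilon(y)|\le C\epsilon^2 .
$$

**Proof.** After a linear change of the state we may assume $a=\mathbb I$. Then $dX=(b+\epsilon^2\beta)(X)\,dt+\epsilon\,dW$. Define
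$$
\Phi(f)=-\int_0^Tb(f)\circ df+\frac12\int_0^T|b(f)|^2dt,\qquad
\Psi(f)=\int_0^T\beta(f)\circ df-\int_0^T\big(b\cdot\beta+\tfrac12\operatorname{div}b\big)(f)\,dt .
$$
On $\mathcal H$ we have $I=\frac12\|\cdot\|^2+\Phi$. The Girsanov density of $X$ relative to $x_0+\epsilon W$ is $\exp(-\epsilon^{-2}\Phi+\Psi+O(\epsilon^2))$, with a deterministic bound on the error term.

*Representation.* Each transition density is the Gaussian density times the Brownian bridge expectation of the Girsanov density, see e.g. [6]. Let $f_0$ be the element of least norm in $\mathcal H_y$, and let $\xi=W-\Pi W$. Integrating out the unobserved coordinates gives
$$
p_\epsilon(y)=C_*\epsilon^{-M}e^{-\|f_0\|^2/(2\epsilon^2)+O(\epsilon^2)}\,\mathbb E\exp\big(-\epsilon^{-2}\Phi(f_0+\epsilon\xi)+\Psi(f_0+\epsilon\xi)\big),
$$
where $C_*$ depends on the design but not on $\epsilon$.

Apply the Cameron–Martin formula with shift $(\hat X-f_0)/\epsilon$. We have $f_0\perp\mathcal H_\circ$, and $\langle\hat X,\varphi\rangle+\Phi'(\hat X)\varphi=0$ for $\varphi\in\mathcal H_\circ$. The latter identity extends to $\xi$ as an identity between Wiener integrals. Thus
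$$
p_\epsilon(y)=C_*\epsilon^{-M}e^{-I(\hat X)/\epsilon^2+\Psi(\hat X)+O(\epsilon^2)}\,\mathbb Ee^{Z(\xi)}, \tag{19}
$$
where now
$$
Z(\xi)=-\frac{\Phi(\hat X+\epsilon\xi)-\Phi(\hat X)-\epsilon\Phi'(\hat X)\xi}{\epsilon^2}+\Psi(\hat X+\epsilon\xi)-\Psi(\hat X).
$$

Let $\xi_k$ be the polygonal interpolations of $\xi$ on grids that contain the observation times and whose mesh tends to zero. The process $\xi$ is a semimartingale in the filtration enlarged by the $W(t_j)$, so $Z(\xi_k)\to Z(\xi)$ in probability. Put $\theta=1+\kappa/2$. We claim that
$$
\mathbb Ee^{\theta Z(\xi_k)}\le C,\qquad|\mathbb Ee^{Z(\xi_k)}-\gamma_k|\le C\epsilon^2, \tag{20}
$$
for numbers $\gamma_k\in[c,C]$ that do not depend on $\epsilon$.

To prove this, fix $k$ and write $\xi$ for $\xi_k$. It is a standard Gaussian vector in a finite dimensional subspace of $\mathcal H_\circ$. It has the form required in Lemma 4, with $\Pi_1=\Pi$ and $\Pi_2$ belonging to full observation on the finer grid.

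*Pathwise bounds.* On this subspace define the even, positively homogeneous function
$$
N(\zeta)=\rho_{3/8}(\zeta)+\sup_{s<t}(t-s)^{-3/4}\Big|\int_s^t\hat X_{su}\otimes d\zeta(u)\Big| .
$$
As in eq. (5), $N(\zeta+\varphi)\le C(N(\zeta)+\|\varphi\|)$. By Lemma 4 there is a constant $N_0$ with $\mathbb P(N(\xi)\le N_0)\ge1/2$. Let $\varrho$ be the $\|\cdot\|$-distance from $\xi$ to $\{N\le N_0\}$, and write $N=N(\xi)$. Theorem 2(i) gives
$$
\mathbb P(\varrho>t)\le e^{-t^2/2},\qquad N\le C(1+\varrho),\qquad \mathbb Ee^{cN^2}\le C. \tag{21}
$$

If $N(\zeta)\le1$, then $\rho_{3/8}(\hat X,\zeta)\le C$ and $|\zeta|_\infty\le C$. Apply eq. (6) to this joint path, cutting off the polynomial factors in $\zeta$. For $z\in\mathcal H_\circ$, $|t|\le1$ and $0\le l\le4$ we obtain
$$
|\partial_t^l\Phi(\hat X+z+t\zeta)|+|\partial_t^l\Psi(\hat X+z+t\zeta)|\le C(1+\|z\|). \tag{22}
$$
Condition (A3) can be written as
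$$
\Phi(\hat X+\varphi)-\Phi(\hat X)-\Phi'(\hat X)\varphi\ge-(\tfrac12-\kappa)\|\varphi\|^2,\qquad\varphi\in\mathcal H_\circ. \tag{23}
$$

*The quadratic term.* Put $\Theta=\frac12\Phi''(\hat X)[\xi,\xi]$ and $\gamma_k=\mathbb Ee^{-\Theta}$. By eq. (22), $|\Theta|\le CN^2$, so the mean and variance of $\Theta$ are bounded. The eigenvalues $\mu_i$ of $\Phi''(\hat X)$ on the subspace therefore satisfy $|\sum\mu_i|+\sum\mu_i^2\le C$. By eq. (23), $\mu_i\ge2\kappa-1$. Hence
$$
\mathbb Ee^{-(1+\kappa)\Theta}=\prod_i\big(1+(1+\kappa)\mu_i\big)^{-1/2}\le C . \tag{24}
$$
With Jensen's inequality this gives $c\le\gamma_k\le C$.

*The region $\epsilon N\le\delta$.* Let $\delta\le1$. By eq. (22) and Taylor's formula, there is an odd polynomial $Z_1(\xi)$ such that on this region
$$
|Z+\Theta-\epsilon Z_1|\le C\epsilon^2(1+N)^4,\qquad|Z+\Theta|\le C\epsilon(N+N^3)\le C\delta(1+N^2).
$$
Consequently
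$$|e^Z-e^{-\Theta}(1+\epsilon Z_1)|\le C\epsilon^2(1+N)^6e^{-\Theta+C\delta(1+N^2)}.$$
The term containing $Z_1$ integrates to zero by symmetry. Fix $\delta$ small. Hölder's inequality with eqs. (21) and (24) yields
$$
\mathbb E[e^{\theta Z};\epsilon N\le\delta]\le C,\qquad\big|\mathbb E[e^Z-e^{-\Theta};\epsilon N\le\delta]\big|\le C\epsilon^2 .
$$

*The region $\epsilon N>\delta$.* Here $\varrho\ge c/\epsilon$ if $\epsilon_0$ is small. Write $\xi=\zeta+\varphi$ with $N(\zeta)\le N_0$ and $\|\varphi\|=\varrho$. Use eq. (22) with $z=\epsilon\varphi$ to remove $\zeta$, and then eq. (23). For small $\epsilon_0$ this gives
$$
Z\le(\tfrac12-\kappa)\varrho^2+C\epsilon^{-1}(1+\epsilon\varrho)\le\tfrac12(1-\kappa)\varrho^2 .
$$
Since $\theta(1-\kappa)<1$, eq. (21) shows that the integrals of $e^{\theta Z}$ and $e^Z$ over this region are $O(e^{-c/\epsilon^2})$. The same holds for $e^{-\Theta}$ by eq. (24) and Hölder's inequality. This proves eq. (20).

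*Conclusion.* The first bound in eq. (20) gives uniform integrability, so $\mathbb Ee^{Z(\xi_k)}$ converges to the expectation in eq. (19). Take a convergent subsequence of the $\gamma_k$. Then
$$
p_\epsilon(y)=C(y)\,\epsilon^{-M}e^{-I(\hat X)/\epsilon^2+O(\epsilon^2)},
$$
where $C(y)>0$ is free of $\epsilon$ and the error term is uniform.

It remains to identify $C(y)$. Keep the design and $y$ fixed. Theorem 4 with $K=\|\hat X\|$ gives $p_\epsilon(y)/\hat p_\epsilon(y)\to1$ as $\epsilon\to0$. Thus $C(y)$ is the constant in eq. (3). $\square$

### 5.3 Data generated by the model

Let $\bar x$ solve $\dot{\bar x}=b(\bar x)$ with $\bar x(0)=x_0$.

**Proposition 3.** *There are $\delta,K,\kappa,C>0$, depending only on $T,q,d$ and the bounds in (A1) and (A2), with the following property. Let $Y$ be generated by eqs. (1) and (2), with $b$ replaced by a Lipschitz drift $b_0$ satisfying $\sup|b_0-b|\le\delta$. Then for every design:*

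*(i) $\mathbb P(Y\notin\mathcal Y(K,\kappa))\le C\epsilon^2J$. If $b_0=b$, then also $\mathbb E[\|\hat X-\bar x\|^2;Y\in\mathcal Y(K,\kappa)]\le C\epsilon^2J$.*

*(ii) If $a$ is constant, then $\mathbb P(Y\notin\mathcal Y^*(K,\kappa))\le C\epsilon^2$.*

**Proof.** We may assume that $\epsilon$ is small. For paths starting at $x_0$, Gronwall's inequality gives
$$
c\|z-\bar x\|^2\le I(z)\le C\|z-\bar x\|^2 . \tag{25}
$$
We first prove a perturbation statement. Suppose that a closed affine space of such paths contains a point $z_0$ with $I(z_0)\le\delta'$. Let $\mathcal E$ be a $\mathcal C^2$ functional with
$$
|\mathcal E(z)|+\|\mathcal E''(z)\|\le\delta'(1+\|z\|). \tag{26}
$$
If $\delta'$ is a sufficiently small constant, then $I+\mathcal E$ has a minimizer $\hat z$ on the affine space with $\|\hat z-\bar x\|\le1$, and it grows at least like $\kappa\|z-\hat z\|^2$.

Indeed, $I''(\bar x)\ge2c$ by eq. (25), and $I'''$ is bounded on bounded sets. Hence $(I+\mathcal E)''\ge c$ on a ball of fixed radius $r_1\le1$ around $\bar x$. The constrained minimizer $\hat z$ in this ball has value at most $C\delta'$, so $\|\hat z-\bar x\|^2\le C\delta'\le r_1^2/4$. Quadratic growth in the ball follows from convexity. Outside the ball, the excess over this minimum is at least
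$$c\|z-\bar x\|^2-C\delta'(1+\|z-\bar x\|)\ge\tfrac c8\|z-\hat z\|^2.$$

For (i), put $\mathcal M=\int\sigma(X)\,dB$. By Gronwall's inequality, $X-\bar x-\epsilon\mathcal M$ has derivative bounded by $C(\delta+\epsilon^2+\epsilon|\mathcal M|_\infty)$. The polygonal interpolation of $\mathcal M$ at the observation times has mean square norm at most $CJ$. Let $z_0\in\mathcal H_Y$ be $\bar x$ plus the polygonal interpolation of $X-\bar x$. Then $I(z_0)\le C\delta^2+\epsilon^2\mathcal N$ for a random variable $\mathcal N\geq0$ with $\mathbb E\mathcal N\le CJ$. Markov's inequality and the perturbation statement with $\mathcal E=0$ give the first claim. If $b_0=b$, the term $C\delta^2$ is absent, and eq. (25) gives the second claim.

For (ii), assume $a=\mathbb I$, so that $W=\mathcal M$ is a Brownian motion. Put $z_0=X-\epsilon W$ and $\eta=\epsilon\Pi W$. Then
$$\mathcal H_Y=\eta+z_0+\mathcal H_\circ,\qquad I(z_0)\le C(\delta+\epsilon^2+\epsilon|W|_\infty)^2.$$
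Since $\eta\perp\mathcal H_\circ$, on $z_0+\mathcal H_\circ$ the function $I(\eta+z)$ equals a constant plus $I(z)+\mathcal E(z)$, where
$$
\mathcal E(z)=-\int_0^Tb(\eta+z)\,d\eta+\frac12\int_0^T\big(|\dot z-b(\eta+z)|^2-|\dot z-b(z)|^2\big)\,dt .
$$
Suppose $\rho(\eta)\le1$. The second term and its second derivative are $O(|\eta|_\infty(1+\|z\|))$. The first term is $O(\rho(\eta)(1+\|z\|))$ by eq. (6). The same bound holds uniformly for the indefinite integral $\int_0^t\nabla^2b(\eta+z)\,d\eta$. After integration by parts, it therefore holds for the second derivative of the first term.

By Lemma 4 and Markov's inequality, $\rho(\eta)$ and $\epsilon|W|_\infty$ lie below any prescribed constant with probability $1-O(\epsilon^2)$. On this event the perturbation statement applies. It gives (A3) with $\hat X=\eta+\hat z$, and eq. (5) gives $\rho(\hat X)\le K$. $\square$

The constants in the last theorem may also depend on the particular $b,\sigma,x_0$ and $P$.

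**Theorem 6.** *Assume (A1) and (A2). Let $P_j=P$ and $t_j=jT/J$, and let $Y$ be generated by eqs. (1) and (2).*

*(i) Suppose that $\nabla U(\bar x(t))$ is not orthogonal to $\ker P$ for some $t\in[0,T]$. There are $J_0,c_0,c,C>0$ such that for $J_0\le J\le c_0\epsilon^{-2}$, with probability at least $1-C\epsilon^2J$,*
$$
c\,\epsilon^2J^2\le\log p_\epsilon(Y)-\log\hat p_\epsilon(Y)\le C\epsilon^2J^2 .
$$
*In particular, along sequences with $\epsilon^2J\to0$, the ratio $\hat p_\epsilon(Y)/p_\epsilon(Y)$ tends to one in probability if and only if $\epsilon J\to0$.*

*(ii) If $q\ge2$ and $a$ is not constant, then the hypothesis of (i) holds for some $x_0$ and some $P\in\mathbb R^{1\times q}$.*

**Proof.** (i) The upper bound follows from eq. (13) and Proposition 3.

Let $\vartheta(t)$ be the projection of $\nabla U(\bar x(t))$ on $\ker P$, and put $\varphi(t)=-t\vartheta(t)$. Then $\varphi\in\mathcal H_\circ$ and $\int_0^T\nabla U(\bar x)\cdot\varphi\,dt<0$. By Proposition 3 and convergence of Riemann sums, for $J\ge J_0$ we have, with probability $1-O(\epsilon^2J)$,
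$$Y\in\mathcal Y(K,\kappa)\qquad\text{and}\qquad\sum_j\nabla U(\hat X(t_j))\cdot\varphi(t_j)\le-cJ.$$
Insert $f=\hat X+s\varphi$ with $0\le s\le1$ in eq. (4). Since $\hat X$ is stationary for $I$,
$$
\Gamma_\epsilon(Y)\ge cJs-C(\epsilon^{-2}+J)s^2 .
$$
Taking $s$ to be a small multiple of $\epsilon^2J$ gives $\Gamma_\epsilon(Y)\ge c\epsilon^2J^2$. For large $J_0$ this dominates the remainder in eq. (14).

The last assertion of (i) follows from this lower bound and eq. (13).

(ii) Suppose that the hypothesis fails at $t=0$ for all $x_0$ and all row vectors $P$. Then for each $v\ne0$ there is a bounded smooth function $f_v$ with $v^\top a(x)v=f_v(v\cdot x)$. For linearly independent $v,w$, the parallelogram identity gives
$$
f_{v+w}(s+t)+f_{v-w}(s-t)=2f_v(s)+2f_w(t),\qquad s,t\in\mathbb R .
$$
Applying $\partial_s\partial_t$ yields $f_{v+w}''(s+t)=f_{v-w}''(s-t)$. Hence $f_{v+w}''$ is constant, and boundedness forces $f_{v+w}$ to be constant. Since $q\ge2$, every nonzero vector is a sum of two independent vectors. Therefore $a$ is constant. $\square$

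## 6 Discussion

Theorems 5 and 6 form a dichotomy under (A1) and (A2) in dimension $q\ge2$. On typical data, the approximation (3) has error $O(\epsilon^2)$ for all initial points and designs exactly when the diffusion matrix is constant.

Our conditions on the coefficients are stronger than those under which [15] constructs the approximation, and our bounds concern small noise on a fixed interval. We do not treat degenerate noise, or a state-dependent diffusion matrix with $\epsilon^2J$ large.

### 6.1 The source of the error

Each observed increment contributes the normalizing factor $e^{-U}$ to the likelihood. Formula (3) evaluates these $J$ factors along a path chosen without regard to them. If $U$ depends on the hidden coordinates, they move the relevant path by an amount of order $\epsilon^2J$ and change the log likelihood by order $\epsilon^2J^2$. The correction (4) includes them in the optimization.

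This effect differs from the bias described in [21, Section 3.1]. That bias comes from maximizing over states at inserted computational times, whereas the sum in eq. (4) runs only over actual observation times.

**Example 1.** *Consider the stochastic volatility model with $q=d=2$, $b=0$, $x_0=0$ and $\sigma(x)=\operatorname{diag}(e^{\phi(x_2)},1)$. Here $\phi$ is bounded with all its derivatives, and $\phi(z)=z$ near zero. Observe the first coordinate at $t_j=jT/J$, so that $U(x)=\phi(x_2)$.*

*For $y=0$ and small $\epsilon^2J$, the supremum in eq. (4) is attained where $\phi$ is linear. It equals*
$$
\Gamma_\epsilon(0)=\frac{\epsilon^2}2\sum_{i,j}\min(t_i,t_j)=\frac{\epsilon^2T(J+1)(2J+1)}{12}.
$$
*If $\epsilon\to0$ and $\epsilon J\to\tau\in(0,\infty)$, then $p_\epsilon(0)/\hat p_\epsilon(0)\to e^{T\tau^2/6}$ by Theorem 4.*

### 6.2 Approximate ML estimation

Let $\sigma$ be known, with $a$ constant. Consider a family of drifts $b_\theta$ that satisfy (A1) with common bounds and lie within uniform distance $\delta$ of the true drift. The event used in the proof of Proposition 3(ii) does not depend on $\theta$. Hence, with probability $1-O(\epsilon^2)$, Theorem 5 holds simultaneously for all $\theta$. On this event, any maximizer of the approximate log likelihood over the family maximizes the exact log likelihood to within $O(\epsilon^2)$, whatever the design.
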